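\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{On the Worst-Case Number of Gain Updates in\\ Minimum-Shear Covariance Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many successive constant gains are needed to steer a covariance in $\R^n$ with total shear within an additive tolerance $\eps$ of the minimum. For every fixed $\eps\le10^{-4}$, the worst case is of order exactly $n^2$. For $n\ge4$, an explicit pair of diagonal covariances, one of them very elongated, requires $n^2/(3600\,\eps)$ gains, both for the shear and for its smooth surrogates with parameter $\theta\ge1$. For the shear itself, $O(n^2/\eps^4)$ gains suffice for every pair, and $O(n^2/\eps)$ for pairs that are sufficiently far apart.
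\end{abstract}

\section{Introduction}

A stack of polarizers, each turned slightly from the one before, rotates the polarization of a beam at a loss inversely proportional to the number of polarizers. An ensemble driven by a quadratic potential behaves similarly. While it is being stretched it can also be rotated at almost no extra cost, provided that the direction of stretching is adjusted often enough. The present work determines how often, as a function of the dimension.

The question sets against each other the two parts of Brockett's \emph{attention} \cite{brockett}: the dependence of a control law on the state, and its dependence on time. The second part is often measured by the frequency of updates \cite{anta,donkers}, and the two are weighted together in \cite{gaussmarkov}. Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{source} measure the first part by the \emph{shear}, the spread of the eigenvalues of a symmetric gain. For a smooth surrogate of the shear, they show that an optimal covariance control exists and is isospectral. Thus the eigenvalues of the optimal gain never have to be updated. One may hope that its eigenvectors need few updates as well, at least when a small loss of optimality is accepted.

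We show that this fails. Let $K(n,\eps)$ be the least number of successive constant gains that comes within $\eps$ of the minimum total shear for every pair of $n\times n$ covariances. We prove that, with an absolute constant $C$,
\begin{equation}\label{eq:main}
\frac{n^2}{3600\,\eps}\le K(n,\eps)\le\frac{Cn^2}{\eps^4}
\qquad(n\ge4,\ 0<\eps\le10^{-4}).
\end{equation}
The lower bound (Theorem~\ref{thm:lower}) comes from two diagonal covariances, and it also holds for the smooth cost of \cite{source} with any parameter $\theta\ge1$. For these data, the leading eigenvector of the isospectral minimizer travels a distance of at least $n/30-\pi/2$ on the unit sphere. The upper bound (Theorem~\ref{thm:upper}) improves to $Cn^2/\eps$ for pairs whose minimum shear is at least $Cn^2/\eps$, and is then sharp in both parameters. For general pairs we do not determine the exponent of $\eps$.

Earlier work counts gains mainly for the purpose of reachability. One gain, the logarithm of the Gaussian Monge map, joins any two covariances \cite{source}. By Ballantine's theorem \cite{ballantine}, five positive definite factors produce any matrix of positive determinant. Abdelgalil and Georgiou \cite{factor} construct such factorizations plane by plane and observe that more factors allow each to be better conditioned. Sabbagh and Georgiou \cite{steering} construct piecewise constant isospectral controls, and derive a majorization constraint from the growth of volumes. To our knowledge, no lower bound growing with $n$ was known for the number of gains in a near-optimal control. We borrow the plane-by-plane construction from \cite{factor} and the use of volumes from \cite{steering}. The polarizer mechanism is classical \cite{aharonov}, and Oikhberg \cite{oikhberg} estimates the number of factors in the related problem of writing a contraction as a product of orthogonal projections.

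\section{Problem formulation}

We use the setting of \cite{source}. Write $\mathbb S(n)$ for the real symmetric $n\times n$ matrices, $n\ge2$, and $\mathbb S_0(n)$ for the traceless ones. Particles follow $\dot x_t=A_tx_t$, so their covariance follows
\begin{equation}\label{eq:lyap}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t,\qquad t\in[0,1].
\end{equation}
We are given positive definite $\Sigma_0,\Sigma_1$ with equal determinants. A control $A_\cdot\in L^2([0,1];\mathbb S_0(n))$ is \emph{feasible} if it steers $\Sigma_0$ to $\Sigma_1$ under \eqref{eq:lyap}. The shear and its surrogates are
\begin{align*}
s(A)&=\lambda_{\max}(A)-\lambda_{\min}(A),\\
g_\theta(A)&=\theta^{-1}\log\tr e^{\theta A}+\theta^{-1}\log\tr e^{-\theta A},
\end{align*}
and they satisfy $s\le g_\theta\le s+2\theta^{-1}\log n$. We put $g_\infty=s$ and
\[
J_\theta(A_\cdot)=\int_0^1g_\theta(A_t)^2\,dt,\qquad
d_\theta=\inf_{A_\cdot\text{ feasible}}J_\theta(A_\cdot)^{1/2}.
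\]
By a change of time, $d_\infty$ is the infimum of the total shear $\int_0^1s(A_t)\,dt$. A feasible control is \emph{$\eps$-optimal for $J_\theta$} if $J_\theta(A_\cdot)^{1/2}\le d_\theta+\eps$. It has \emph{$k$ pieces} if its time interval can be divided into at most $k$ intervals, of any lengths, on each of which it is constant.

\begin{problem}
Estimate the least $k=K(n,\eps)$ such that every pair $\Sigma_0,\Sigma_1$ admits a control with $k$ pieces that is $\eps$-optimal for $J_\infty$.
\end{problem}

\begin{remark}\label{rem:scale}
Adding a multiple of $I$ to $A_t$ rescales the covariance and leaves $g_\theta(A_t)$ unchanged. We may therefore drop the trace constraint and aim at any positive multiple of $\Sigma_1$. For $\det\Phi>0$, define
\[
\sigma_k(\Phi)=\inf\Big\{\sum_{j=1}^ks(B_j):\ \Phi=e^{B_k}\cdots e^{B_1},\ B_j\in\mathbb S(n)\Big\}.
\]
Suppose that $\Phi\Sigma_0\Phi^\top$ is a multiple of $\Sigma_1$. Giving the $j$th factor a duration proportional to $s(B_j)$ yields a feasible control with $k$ pieces and $J_\infty^{1/2}=\sum_js(B_j)$. The condition number of $e^{B_j}$ is $e^{s(B_j)}$, so the tolerance $\eps$ amounts to a factor $e^\eps$ in the product of the condition numbers.
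\end{remark}

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and may change from line to line. The operator norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, and $z_+=\max\{z,0\}$.

\section{Analysis}

We begin by normalizing the speed. A \emph{protocol of duration $T$} is a measurable $B_\cdot:[0,T]\to\mathbb S(n)$ with $0\preceq B_t\preceq I$. It \emph{generates} $\Phi_T$, where $\dot\Phi_t=B_t\Phi_t$ and $\Phi_0=I$. If it has $k$ pieces, then $\sigma_k(\Phi_T)\le T$.

Orthogonal conjugation preserves protocols and $\sigma_k$. For $Q,Q'\in SO(n)$ we have $(QQ'X'Q^\top)(QX)=QQ'X'X$, and hence
\begin{equation}\label{eq:concat}
\sigma_{k+k'}(QQ'X'X)\le\sigma_k(QX)+\sigma_{k'}(Q'X').
\end{equation}
When a protocol generates $Qe^D$ with $D$ symmetric, we call $Q$ its \emph{rotation} and $D$ its \emph{stretch}. We always concatenate such protocols as above, conjugating each by the rotation accumulated so far. Then rotations multiply, and commuting stretches add.

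The first lemma produces rotations in two ways. Part (a) is a quantitative variant of the construction in \cite{factor}, and part (b) is the polarizer mechanism. We write $R_\phi$ for the planar rotation by $\phi$.

\begin{lemma}\label{lem:plane}
(a) For every $Q\in SO(n)$,
\[
\sigma_5(Q)\le\min\{16.2,\ C\|Q-I\|^{1/2}\}.
\]
(b) There is an absolute integer $m_0\ge1$ with the following property. For an integer $m\ge m_0$, put
\begin{equation}\label{eq:nutau}
\nu=m_0/m\le1,\qquad \tau=m+\nu\le2m.
\end{equation}
For every $\phi$, the matrix $R_\phi\diag(e^{\tau-\nu},e^\nu)$ is generated by a protocol consisting of $m$ rank-one orthogonal projections, each of duration $1$, followed by one piece of duration $\nu$.
\end{lemma}

\emph{Proof:} Let $P=\diag(e^{a/2},e^{-a/2})$ with $a\ge0$, and let $P_j=R_{j\beta}PR_{-j\beta}$ and $M=R_{-\beta}P$. Then $\det M=1$ and
\[
P_{m-1}\cdots P_0=R_{m\beta}M^m,\qquad \tr M=2\cosh(a/2)\cos\beta .
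\]

(a) For $\phi\in[0,\pi]$, take $m=5$, $\beta=(\pi+\phi)/5$ and $\cosh(a/2)=\cos(\pi/5)/\cos\beta$. The eigenvalues of $M$ are $e^{\pm i\pi/5}$, so $M^5=-I$ and the product is $R_\phi$. From $\cosh(a/2)<2.62$ we get $5a\le16.2$, and also $a^2/8\le\cosh(a/2)-1\le C\phi$. Apply this simultaneously in the planes of the real normal form of $Q$. The logarithm of each of the five factors has shear $\max a$, and $\max\phi\le\frac\pi2\|Q-I\|$.

(b) Take $a=1$ and $|\beta|\le3\pi/(2m)$. If $m_0$ is large, then $\tr M=2\cosh\mu$ with $\frac12-m_0/m^2\le\mu\le\frac12$. Since $\tr M^m>0$, the rotation in the polar decomposition of $M^m$ has an angle $\alpha\in(-\pi/2,\pi/2)$, which is continuous in $\beta$. Hence $m\beta+\alpha$ takes any prescribed value $\phi\in[-\pi,\pi]$. Moreover $e^{m\mu}\le\|M^m\|\le e^{m/2}$.

Conjugate all factors by a rotation that diagonalizes the positive polar factor, with its larger eigenvalue first, and multiply each factor by $e^{1/2}$. The factors become exponentials of rank-one projections. Their product is $R_\phi\diag(e^{m-\nu'},e^{\nu'})$ with $0\le\nu'\le\nu$. The last piece supplies the stretch $\diag(\nu',\nu-\nu')$. \hfill$\Box$

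We use part (b) in \emph{rounds}. A round is specified by an orthonormal basis and some disjoint pairs of its vectors, each with a \emph{high} and a \emph{low} member. In the plane of each pair we run the protocol of part (b), with any angle. On every other basis vector we apply a constant gain in $[0,1]$. A round has duration $\tau$ and $m+1$ pieces. Its stretch is diagonal in the chosen basis: it is $\tau-\nu$ on high vectors, $\nu$ on low vectors, and any chosen number in $[0,\tau]$ on each of the others.

The next lemma shows that every rotation is nearly free when the stretch leaves enough room. The integer $w_j$ counts the planes that the coordinate vector $e_j$ can help to rotate.

\begin{lemma}\label{lem:helper}
Let $\{1,\dots,n\}=\cH\sqcup\cL$ with $1\le|\cL|\le|\cH|$. Let $w_j\ge1$, $j\in\cL$, be integers with $\sum_jw_j\ge\lfloor|\cH|/2\rfloor$. Let $D=\diag(\delta_i)$ with $0\le\delta_i\le T$, and let $m,\nu,\tau$ be as in \eqref{eq:nutau}. Suppose that $13\nu\le\eps$, that $\delta_i\ge7n\tau$ for $i\in\cH$, and that
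\begin{equation}\label{eq:room}
13w_j\nu\le\delta_j+\eps,\qquad 17w_j\tau\le T-\delta_j\qquad(j\in\cL).
\end{equation}
Then $\sigma_{15nm}(Qe^D)\le T+2\eps$ for every $Q\in SO(n)$.
\end{lemma}

\emph{Proof:} The cosine--sine decomposition, that is, the Cartan decomposition of $SO(n)$ relative to $SO(\R^{\cH})\times SO(\R^{\cL})$ \cite[Ch.~V]{helgason}, gives
\[
Q=U\,V\,\Gamma\,V'\,U'.
\]
Here $U,U'\in SO(\R^{\cH})$ and $V,V'\in SO(\R^{\cL})$, while $\Gamma$ rotates disjoint coordinate planes $(e_i,e_j)$ with $i\in\cH$, $j\in\cL$. We realize the five factors in five stages.

For orthonormal $f,f',h$, consider four rounds on the pairs $(f,h)$, $(f',h)$, $(f,h)$, $(f',h)$, with angles $\pi/2$, $\pm\phi$, $-\pi/2$, $0$. Together they rotate the plane of $f,f'$ by $\phi$ and fix the \emph{helper} $h$. Each of $f,f'$ takes part twice.

For $U$, use the basis of its real normal form together with the $e_j$, $j\in\cL$. Treat the $p=\lfloor|\cH|/2\rfloor$ planes one after another, with $e_j$ as the low helper for $n_j\le w_j$ of them. The unpaired gains on $\R^{\cH}$ can be chosen so that the stretch there is the scalar $4p\tau-2\nu$. We omit this stage if $p=0$, and we treat $U'$ in the same way.

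For $V$, and likewise for $V'$, treat all planes simultaneously in four rounds, each plane with its own high helper $e_i$, $i\in\cH$. Choose the unpaired gains so that the stretch is $2\nu$ on $\R^{\cL}$ and $4\tau-4\nu$ on $\R^{\cH}$. For $\Gamma$ use one round, with stretch $\nu$ on $\R^{\cL}$ and $\tau-\nu$ on $\R^{\cH}$.

The five stretches are diagonal in $e_1,\dots,e_n$, so they add. There are $8p+9\le7n$ rounds, of total duration $T'\le7n\tau\le T$. The total stretch on $\R^{\cH}$ lies in $[T'-13\nu,T']$. For $j\in\cL$, the gain has been prescribed during $8n_j+9\le17w_j$ rounds, which contribute $(8n_j+5)\nu\le13w_j\nu$ to the stretch on $e_j$. It is free in the other rounds.

Append one piece with a diagonal gain, of duration $T+2\eps-T'$. The total stretch can now be any number in $[7n\tau,\,T+2\eps-13\nu]$ on each $e_i$, $i\in\cH$, and any number in $[13w_j\nu,\,T+2\eps-17w_j\tau]$ on each $e_j$, $j\in\cL$. By hypothesis, it can be $D+\eps I$. Thus $e^\eps Qe^D$ is generated in time $T+2\eps$ with at most $7n(m+1)+1\le15nm$ pieces. \hfill$\Box$

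When there is little room, the protocol will turn out to be close to a projection. In that case it can be sampled with an error that is quadratic in its distance from the projection.

\begin{lemma}\label{lem:sample}
Let a protocol $B_\cdot$ of duration $2$ generate $\Phi$. Let $\Pi$ be an orthogonal projection, possibly zero, and put $\eta=\int_0^2\|B_t-\Pi\|\,dt$. For every integer $m\ge1$ there is $Q\in SO(n)$ with
\[
\|Q-I\|\le\frac{C\eta^2}m,\qquad
\sigma_{2m+1}(Q\Phi)\le\int_0^2s(B_t)\,dt+\frac{C\eta^2}m .
\]
\end{lemma}

\emph{Proof:} Note that $\eta\le2$. Cut each of $[0,1]$ and $[1,2]$ into $m$ intervals on which $\int\|B-\Pi\|\le\eta/m$. Let $\bar B$ equal the average of $B$ on each interval. By convexity, $\bar B$ is a protocol, $\int s(\bar B)\le\int s(B)$, and $\int\|\bar B-\Pi\|\le\eta$. The function $F_t=\int_0^t(\bar B-B)$ vanishes at $t=0,1,2$ and satisfies $\|F_t\|\le2\eta/m$.

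Let $\Phi(t,t')$ and $\Psi(t,t')$ be the transition matrices of $B$ and $\bar B$. Both are $e^{(t-t')\Pi}+O(\eta)$. Write $\Phi^{(i)}=\Phi(i,i-1)$ and $\Psi^{(i)}=\Psi(i,i-1)$. Duhamel's formula and an integration by parts give
\begin{align*}
\Psi^{(i)}-\Phi^{(i)}
&=\int_{i-1}^i\Psi(i,t)(\bar B_tF_t-F_tB_t)\Phi(t,i-1)\,dt\\
&=Z_i+O(\eta^2/m),
\end{align*}
where $Z_i=\int_{i-1}^ie^{(i-t)\Pi}[\Pi,F_t]e^{(t-i+1)\Pi}dt$. In blocks where $\Pi=\diag(I,0)$, the matrix $Z_i$ is off-diagonal, and its norm is $O(\eta/m)$.

We cancel these terms by conjugation, which costs no shear. Let $X_i=\left[\begin{smallmatrix}0&-\xi_i^\top\\ \xi_i&0\end{smallmatrix}\right]$ with $\|\xi_i\|=O(\eta/m)$, and let
\[
\Psi=e^{X_2}\Psi^{(2)}e^{-X_2}\,e^{X_1}\Psi^{(1)}e^{-X_1}.
\]
Since $[X_i,e^\Pi]=(e-1)\left[\begin{smallmatrix}0&\xi_i^\top\\ \xi_i&0\end{smallmatrix}\right]$, we obtain
\begin{align*}
\Psi-\Phi={}&Z_2e^\Pi+e^\Pi Z_1+O(\eta^2/m)\\
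&+(e-1)\begin{bmatrix}0&(e\xi_1+\xi_2)^\top\\ \xi_1+e\xi_2&0\end{bmatrix}.
\end{align*}
As $e^2\ne1$, we can choose $\xi_1,\xi_2$ of norm $O(\eta/m)$ so that $\Psi-\Phi=O(\eta^2/m)$. If $\Pi$ is $0$ or $I$, then $Z_i=0$ and we take $X_i=0$.

Both $\Phi\Psi^{-1}$ and its inverse are now $I+O(\eta^2/m)$. In the polar decomposition $\Phi\Psi^{-1}=Q^\top e^E$, both $\|Q-I\|$ and $\|E\|$ are therefore $O(\eta^2/m)$. The required factorization is $Q\Phi=e^E\Psi$. \hfill$\Box$

\begin{thm}\label{thm:upper}
Let $n\ge2$ and $0<\eps\le1$. Every pair of positive definite $\Sigma_0,\Sigma_1$ with equal determinants admits a control that is $\eps$-optimal for $J_\infty$ and has at most $Cn^2/\eps^4$ pieces. If $d_\infty\ge Cn^2/\eps$, then $Cn^2/\eps$ pieces suffice.
\end{thm}

The proof does not require knowing $d_\infty$. We start from any near-optimal protocol and look at its stretch. Either Lemma~\ref{lem:helper} lets us replace the protocol altogether, or the stretch forces it to stay close to a slowly moving projection.

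\emph{Proof of Theorem~\ref{thm:upper}:} Take a feasible $A_\cdot$ with $\int s(A_t)\,dt\le d_\infty+\eps$. In the new time $\int_0^t(s(A)+\eps)$, the gain $(A-\lambda_{\min}(A)I)/(s(A)+\eps)$ is a protocol $B_\cdot$. Extend it by zero to duration $T=d_\infty+2\eps$, and let $\Phi$ be the matrix it generates. By Remark~\ref{rem:scale}, it suffices to prove $\sigma_k(\Phi)\le T+C\eps$ for the stated $k$, and then to rescale $\eps$.

Write $\Phi=Qe^D$ and choose orthonormal coordinates with $D=\diag(\delta_i)$. We have $0\le\delta_i\le T$, because $|x|\le|\Phi x|\le e^T|x|$. Split the indices into $\cH_0$ and $\cL_0$, with $\delta_i\ge T/2$ on $\cH_0$ and $\delta_j\le T/2$ on $\cL_0$. The protocol $I-B_\cdot$ generates $e^T\Phi^{-\top}=Qe^{TI-D}$, which has the same $\sigma_k$. So we may assume $|\cL_0|\le|\cH_0|$. Put
\[
S_+=\sum_{i\in\cH_0}(T-\delta_i),\quad S_-=\sum_{j\in\cL_0}\delta_j,\quad C_0=2000\,m_0 .
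\]

\emph{Step 1: stretches that leave room.} Suppose $T\ge C_0n/\eps$. If $\cL_0$ is empty, Lemma~\ref{lem:plane}(a) gives $\sigma_6(\Phi)\le16.2+T/2\le T$. Otherwise we apply Lemma~\ref{lem:helper} in three cases. In each of them $w_j\le n$, and our choice of $m\ge m_0$ gives
\[
13\nu\le\eps,\qquad 17n\tau\le T/2,\qquad 15nm\le Cn^2/\eps .
\]
Consequently, indices in $\cH_0$ satisfy $\delta_i\ge7n\tau$ and the first inequality in \eqref{eq:room}. Indices in $\cL_0$ satisfy the second. The choice of $w_j$ will ensure the remaining inequality.

(a) If $T\ge C_0n^2/\eps$, take $m=\lceil13m_0n/\eps\rceil$, $\cL=\cL_0$ and $w_j=n$. This proves the last sentence of the theorem.

(b) If $T<C_0n^2/\eps$ and $S_-\ge C_0n^2/T$, take $m=\lfloor T/(68n)\rfloor$, $\cL=\cL_0$ and
\[
w_j=\min\{n,\ 1+\lfloor\delta_j/(13\nu)\rfloor\}.
\]
Here $13\nu\le C_0n/T$, so $\sum_jw_j\ge\min\{n,S_-/(13\nu)\}=n$.

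(c) If $S_+\ge C_0n/\eps$, take $m=\lceil13m_0/\eps\rceil$. Put $w_j=1$ on $\cL_0$, and
\[
w_i=\min\{n,\ \lfloor(T-\delta_i)/(17\tau)\rfloor\}\qquad(i\in\cH_0).
\]
Since $S_+/(17\tau)\ge2n$, these $w_i$ sum to at least $n$. Form $\cL$ by adding to $\cL_0$ the indices $i\in\cH_0$ with $w_i\ge1$, one at a time, until none is left or $|\cL|=\lfloor n/2\rfloor$. In either event $\sum_{j\in\cL}w_j\ge\lfloor n/2\rfloor$.

\emph{Step 2: the remaining stretches.} In all remaining cases $T<C_0n^2/\eps$. We claim that there is a Lipschitz path of orthogonal projections with
\begin{equation}\label{eq:close}
\|\dot\Pi_t\|\le\|B_t-\Pi_t\|,\qquad\int_0^T\|B_t-\Pi_t\|\,dt\le\frac{Cn}\eps .
\end{equation}
If $T<C_0n/\eps$, take $\Pi_t=0$. Otherwise $S_+<C_0n/\eps$ and $S_-<C_0n^2/T\le n$. Let $\Pi_t$ project onto $\Phi_t\R^{\cH_0}$, and write $\Pi^\perp=I-\Pi$. Then $\dot\Pi=\Pi^\perp B\Pi+\Pi B\Pi^\perp$, which gives the first inequality.

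The logarithm of volume grows at rate $\tr(\Pi B)$ in this moving subspace, and at rate $\tr B$ in $\R^n$. Hence
\[
\int_0^T\tr\big(\Pi(I-B)\Pi\big)=S_+,\qquad\int_0^T\tr\big(\Pi^\perp B\Pi^\perp\big)=S_- .
\]
Both matrices under the trace are positive semidefinite. Also, $B^2\preceq B$ gives $\|\Pi^\perp B\Pi\|^2\le\tr(\Pi^\perp B\Pi^\perp)$. Therefore
\[
\int_0^T\|B-\Pi\|\le S_++S_-+\sqrt{TS_-}\le Cn/\eps .
\]

\emph{Step 3: sampling.} Cut $[0,T]$ into blocks of length $2$. On each full block, use in Lemma~\ref{lem:sample} the value of $\Pi_t$ at its left end. By \eqref{eq:close}, the corresponding number $\eta_j$ is at most three times the integral of $\|B_t-\Pi_t\|$ over that block. If the last block is incomplete, extend it by $B=0$ and use $\Pi=0$. Thus $\Lambda:=\sum_j\eta_j\le Cn/\eps$.

On block $j$ take $m_j=1+\lfloor\eta_j\Lambda/\eps^2\rfloor$, so that $\sum_j\eta_j^2/m_j\le\eps^2$. By \eqref{eq:concat}, the product $\tilde Q$ of the rotations given by Lemma~\ref{lem:sample} satisfies $\|\tilde Q-I\|\le C\eps^2$ and $\sigma_k(\tilde Q\Phi)\le T+C\eps^2$, where
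\begin{equation}\label{eq:count}
k=\sum_j(2m_j+1)\le C\big(1+T+\Lambda^2/\eps^2\big)\le Cn^2/\eps^4 .
\end{equation}
Applying Lemma~\ref{lem:plane}(a) to $\tilde Q^\top$ gives $\sigma_{k+5}(\Phi)\le T+C\eps$. \hfill$\Box$

\begin{remark}\label{rem:regimes}
The dimension matters only if the tolerance is small and the deformation is large. Lemma~\ref{lem:plane}(a) gives $\sigma_6(Qe^D)\le16.2+s(D)$, so $K(n,17)\le6$ for all $n$. Taking $\Pi_t=0$ in Step~3, the first bound in \eqref{eq:count} shows that $C(1+d_\infty)^2/\eps^2$ pieces always suffice. At a fixed tolerance, data that need order $n^2$ pieces must therefore have $d_\infty$ of order at least $n$.
\end{remark}

\section{Example}

Let $r=\lfloor n/2\rfloor$ and $\ell>0$, and consider
\begin{equation}\label{eq:data}
\begin{gathered}
\Sigma_0=\diag(I_r,\,4I_{n-r}),\qquad \Sigma_1=e^{-2\ell/n}\hat\Sigma,\\
\hat\Sigma=\diag(4e^{2\ell},\,4I_{n-r-1},\,I_r).
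\end{gathered}
\end{equation}
The task is to reverse the order of the axes and to elongate one of them by $e^\ell$.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for the data \eqref{eq:data} and the cost $J_\theta$, whenever $n\ge4$, $1\le\theta\le\infty$, $0<\eps\le10^{-4}$ and $\ell\ge Cn^2/\eps$.

(i) Every $\eps$-optimal control with $k$ pieces has
\[
k\ge\frac{n^2}{3600\,\eps},
\]
and there is one with $k\le Cn^2/\eps$.

(ii) If an $\eps$-optimal control is absolutely continuous and isospectral, then its largest eigenvalue is simple. A continuous choice $v_t$ of the corresponding unit eigenvector satisfies
\[
\frac2\ell\int_0^1\|\dot A_t\|\,dt\ \ge\ \int_0^1|\dot v_t|\,dt\ \ge\ \frac n{30}-\frac\pi2 .
\]
\end{thm}

The elongation uses almost the whole budget, so the gain must essentially stretch one direction at a time. This direction has to rearrange about $n/2$ other axes, and to do so it travels a distance of order $n$. A turn by an angle $\phi$ during one piece wastes at least $\phi^2/2$. Hence $k$ pieces waste order $n^2/k$. The proof makes these statements precise.

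\emph{Proof of Theorem~\ref{thm:lower}:} Put $\gamma_0=\theta^{-1}\log(n-1)$, with $\gamma_0=0$ if $\theta=\infty$.

\emph{Step 1: a cheap control.} Reversal of the coordinates is a product of $N\le3r\le3n/2$ transpositions of the form $(i\ n)$. So a signed reversal $Q$ is a product of $N$ quarter turns in planes $(e_n,e_i)$. Take $m=\lceil12m_0n/\eps\rceil$. Realize each quarter turn by one round, with $e_n$ high, $e_i$ low, and gain $\nu/\tau\le\frac12$ on the other vectors. Each round has stretch $\nu I+(\tau-2\nu)e_ne_n^\top$.

Append the gain $e_ne_n^\top$ for a time $\ell-N(\tau-2\nu)$, which is nonnegative if $C$ is large. The protocol $B_\cdot$ so obtained has duration $T=\ell+2N\nu$ and $O(n^2/\eps)$ pieces. It generates a multiple of $Qe^{\ell e_ne_n^\top}$, and this matrix carries $\Sigma_0$ to $\hat\Sigma$.

On $[0,1]$ use the gain $TB_{Tt}$. The $N$ short pieces that end the rounds have total length $N\nu/T$, and on them $g_\theta\le T+2\log n\le2T$. Elsewhere one eigenvalue equals $T$ and the others lie in $[0,T/2]$, so
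\[
g_\theta\le H:=T+\gamma_0+ne^{-T/2}.
\]
Thus $J_\theta\le H^2+4N\nu T\le(H+2N\nu)^2$. Since $4N\nu\le\eps/2$ and $ne^{-T/2}\le\eps/2$, this control has
\begin{equation}\label{eq:cheap}
J_\theta^{1/2}\le\ell+\gamma_0+\eps .
\end{equation}

\emph{Step 2: the budget.} Let $A_\cdot$ be any feasible control, with eigenvalues $a_1\ge\dots\ge a_n$ at time $t$. Add a multiple of $I$ at each time so that $a_2+\dots+a_n=0$. Its transition matrix $\Phi_t$ then satisfies $\Phi_1\Sigma_0\Phi_1^\top=c^2\hat\Sigma$ for some $c>0$. Taking determinants,
\[
\int_0^1a_1\,dt=\ell+n\log c .
\]
Follow the particle $x_t=\Phi_tx_0$ that ends at $x_1=2ce^\ell e_1$, and put $u_t=x_t/|x_t|$. We have $x_0^\top\Sigma_0^{-1}x_0=x_1^\top(c^2\hat\Sigma)^{-1}x_1=1$. Hence $|x_0|\le2$ and
\[
\int_0^1u^\top Au\,dt=\log\frac{|x_1|}{|x_0|}\ge\ell+\log c .
\]
Since $q:=a_1-u^\top Au\ge0$, the last two displays imply $c\ge1$. Define
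\[
\gamma=\frac1\theta\log\Big(\frac1{n-1}\sum_{i\ge2}e^{-\theta a_i}\Big),
\]
with $\gamma=-a_n$ if $\theta=\infty$. Then $\gamma\ge0$ by Jensen's inequality, and $g_\theta(A)\ge a_1+\gamma_0+\gamma$. Therefore
\[
J_\theta^{1/2}\ge\int_0^1g_\theta(A)\,dt\ge\ell+\gamma_0+\int_0^1(q+\gamma)\,dt .
\]
In particular $d_\theta\ge\ell+\gamma_0$, so the control of Step~1 is $\eps$-optimal. From now on let $A_\cdot$ be any $\eps$-optimal control. By \eqref{eq:cheap}, it has $J_\theta^{1/2}\le\ell+\gamma_0+2\eps$, and so
\begin{equation}\label{eq:budget}
\int_0^1(q+\gamma)\,dt\le2\eps .
\end{equation}

\emph{Step 3: the distance from rank one.} Let $v$ be a measurable unit eigenvector for $a_1$. Put $b=a_1-a_2$ and $A'=A-b\,vv^\top$. The eigenvalues of $A'$ are $a_2,a_2,a_3,\dots,a_n$, so $\|A'\|_1\le3\sum_{i\ge2}(-a_i)_+$. We claim that
\begin{equation}\label{eq:pinsker}
\frac1{n-1}\sum_{i\ge2}(-a_i)_+\le\gamma+\sqrt{\gamma/2}.
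\end{equation}
This is clear for $\theta=\infty$. For finite $\theta$, the numbers $p_i=e^{-\theta(a_i+\gamma)}/(n-1)$, $i\ge2$, form a probability vector. The uniform vector has relative entropy $\theta\gamma$ with respect to it. Pinsker's inequality \cite{cover} bounds total variation by the square root of half the relative entropy. With $z\le e^z-1$, it gives
\[
\frac\theta{n-1}\sum_{i\ge2}(-a_i-\gamma)_+\le\sum_{i\ge2}\Big(p_i-\frac1{n-1}\Big)_+\le\sqrt{\frac{\theta\gamma}2}.
\]
As $\theta\ge1$, \eqref{eq:pinsker} follows. By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rest}
\int_0^1\|A'\|_1\,dt\le3(n-1)(2\eps+\sqrt\eps).
\end{equation}

\emph{Step 4: the work needed to rearrange the axes.} Let $\phi\in[0,\pi/2]$ be the angle between the lines of $u$ and $v$. Since $u^\top Au\le a_1\cos^2\phi+a_2\sin^2\phi$,
\begin{equation}\label{eq:q}
q\ge b\sin^2\phi .
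\end{equation}
Let $Y_0$ have $r-1$ orthonormal columns in $\operatorname{span}(e_1,\dots,e_r)\cap x_0^\perp$, and put $Y_t=\Phi_t^{-\top}Y_0$. Then $\dot Y=-AY$ and $Y_t^\top u_t=0$. With $G=\diag(4I_{n-r},I_r)$, define
\[
f_t=\tfrac12\log\det(Y_t^\top GY_t).
\]
Since $r\le n-r$, we have $f_0=(r-1)\log2$. Since $G\preceq c^2\hat\Sigma$, we have $Y_1^\top GY_1\preceq Y_0^\top\Sigma_0Y_0=I$, so $f_1\le0$. Moreover,
\[
-\dot f=\tr(AW),\qquad W=Y(Y^\top GY)^{-1}Y^\top G .
\]
The matrix $G^{1/2}WG^{-1/2}$ is an orthogonal projection, so $\|W\|\le2$. The range of $W$ is orthogonal to $u$, so $|v^\top Wv|\le2\sin\phi$. Consequently
\[
(r-1)\log2\le2\int_0^1b\sin\phi\,dt+2\int_0^1\|A'\|_1\,dt .
\]
Now use $\sin\phi\le\sin\phi\cos\phi+\sin^2\phi$, the bounds \eqref{eq:budget}, \eqref{eq:rest}, \eqref{eq:q}, and $r-1\ge n/5$. For $\eps\le10^{-4}$ they give
\begin{equation}\label{eq:work}
\int_0^1b\sin\phi\cos\phi\,dt\ge n\Big(\frac{\log2}{10}-6\eps-3\sqrt\eps\Big)\ge\frac n{30}.
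\end{equation}

\emph{Step 5: the work done by one piece.} Let $A$ and $v$ be constant on an interval $E$. From $\dot u=Au-(u^\top Au)u$ we get $\frac d{dt}\cos\phi=q\cos\phi$ on $E$. If $\phi$ equals $0$ or $\pi/2$ somewhere on $E$, it does so throughout, and $E$ contributes nothing to \eqref{eq:work}. Otherwise, by \eqref{eq:q},
\[
-\dot\phi=q\cot\phi\ge b\sin\phi\cos\phi .
\]
Let $\phi$ decrease from $\phi'$ to $\phi''$ on $E$. Then
\[
\int_Eq\,dt=\int_{\phi''}^{\phi'}\tan\phi\,d\phi\ge\tfrac12(\phi'-\phi'')^2 .
\]
So $E$ contributes at most $\phi'-\phi''\le(2\int_Eq)^{1/2}$ to \eqref{eq:work}. Summing over the $k$ pieces, and using Cauchy--Schwarz and \eqref{eq:budget}, we find $n/30\le2\sqrt{k\eps}$. This proves (i).

\emph{Step 6: isospectral controls.} Now the $a_i$ are constant. Step~2 gives $a_1\ge\ell$ and \eqref{eq:rest} gives $a_2\le n$, so $b\ge\ell/2$. Hence $v$ can be chosen absolutely continuous, and $\phi$ is then absolutely continuous too. Since $|u^\top\dot v|\le|\dot v|\sin\phi$, the computation of Step~5 gives
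\[
\dot\phi\le|\dot v|-b\sin\phi\cos\phi
\]
almost everywhere on $\{0<\phi<\pi/2\}$. On the complement $\dot\phi=0$ almost everywhere, so the inequality holds there as well. Integrating and using \eqref{eq:work}, we get $\int_0^1|\dot v|\ge n/30-\pi/2$. Finally, differentiating $Av=a_1v$ gives $(a_1I-A)\dot v=\dot Av$. As $\dot v\perp v$, it follows that $\|\dot A\|\ge b|\dot v|$. This proves (ii). \hfill$\Box$

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:main}. Since $d_\infty\ge\ell$ for the data \eqref{eq:data}, they also show that the second bound in Theorem~\ref{thm:upper} is sharp up to an absolute factor for $n\ge4$ and $\eps\le10^{-4}$.

\begin{remark}
Part (ii) applies to the isospectral minimizers of \cite{source} for $1\le\theta<\infty$. These are smooth, because $g_\theta^2$ has a positive definite Hessian on $\mathbb S_0(n)$, so that the gain depends smoothly on the state and costate. Their spectrum is conserved, but the distance travelled by their eigenvectors admits no bound independent of the dimension.
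\end{remark}

\begin{remark}
The proofs also apply to the factorizations studied in \cite{ballantine,factor}. Consider the infimum of the product of condition numbers over all factorizations of a matrix into positive definite factors. For $\eps\le1$, the proof of Theorem~\ref{thm:upper} shows that $Cn^2/\eps^4$ factors come within a factor $e^\eps$ of this infimum, for every matrix of positive determinant. Under the hypotheses of Theorem~\ref{thm:lower}, the matrix $Qe^{\ell e_ne_n^\top}$ of Step~1 needs at least $n^2/(3600\,\eps)$ factors. Indeed, any such factorization of it has total shear at most $\ell+2\eps$, and so satisfies \eqref{eq:budget} with $\theta=\infty$.
\end{remark}

\begin{remark}
The constants have not been optimized. We do not know whether $K(n,\eps)\le Cn^2/\eps$. The upper bound for general data is proved for the shear itself; it passes to $J_\theta$, with tolerance $2\eps$, when $\theta\ge2\eps^{-1}\log n$.
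\end{remark}

\end{document}
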